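# Exact and Optimal Location Tests with Proxies Learned from Correlated Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-cell CRISPR screens, a perturbation works in only some of the targeted cells, and proxies for where it worked are learned from other genes. Those genes are correlated with the gene under test, which invalidates proxy-weighted tests. We determine how much power learned proxies can validly deliver in a Gaussian model with unknown covariance and arbitrarily many genes. First, we construct a test that is exact in finite samples for every learning algorithm. Second, we bound the Pitman efficiency of all valid tests by an explicit function of one number: the smallest mean squared error with which the latent variables can be learned. Whenever that error has a sharp limit, the exact test attains the bound. This holds for any growth of the dimension and any prior on the other genes, including regimes where the nuisance parameters cannot be consistently estimated. Finally, we evaluate the bound for unstructured correlations in proportional dimension.

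## 1. Introduction

### 1.1 Problem setup

Deutsch and Katsevich (2025) study a normal location test in which only observations with a latent $Z_i=1$ are shifted and a noisy proxy $\gamma_i$ for $Z_i$ is available. They compute the efficiency of a test that weights by the proxies, assuming that proxy and outcome are independent given $Z_i$. In CRISPR screens, the proxies are learned from the remaining genes in the same cells (Papalexi et al., 2021; Jiang et al., 2024), so co-expression violates this assumption. Deutsch and Katsevich name this dependence, along with two-sample contrasts and joint modeling of many genes, as open directions. We treat the three together.

There are $n$ targeted cells ($T_i=1$ for $i\le n$) and $m$ controls ($T_i=0$), with $N=n+m$. Cell $i$ has an outcome $Y_i$ and a vector $W_i\in\mathbb R^p$ of other genes. Independently across cells,

$$
Z_i\sim\mathrm{Ber}(\varphi T_i),\qquad Y_i=\nu_0+\mu Z_i+\sigma\epsilon_i,\qquad W_i=\nu+\beta Y_i+\theta Z_i+E_i, \tag{1}
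$$

where $Z_i$, $\epsilon_i\sim\mathcal N(0,1)$ and $E_i\sim\mathcal N(0,\Omega)$ are independent. Equivalently, $(Y_i,W_i)$ is Gaussian given $Z_i$, with arbitrary nonsingular covariance and an arbitrary mean shift when $Z_i=1$. All parameters are unknown. We test $H_0:\mu=0$ against $\mu>0$ at level $\alpha$.

Holding out the tested gene does not protect the weighted test. Suppose $\gamma_i$ is a strictly increasing function of $a^\top W_i$, with $a^\top\beta>0$. Then $\operatorname{Cov}(\gamma_i,Y_i)>0$ under $H_0$, so the Type-I error tends to one. This raises two questions. (1) Can learned proxies be used in an exact test when the correlations are unknown and $p$ is arbitrary? (2) What is the greatest power that any valid test can extract from the other genes?

### 1.2 Related work

Testing after latent variables have been estimated has been approached by permuting individual features (Chung and Storey, 2015) and by splitting counts (Neufeld et al., 2024). Both rely on noise that is independent across features. With unknown covariance, a Gaussian vector cannot be split into independent parts (Dharamshi et al., 2024). Chen and Gao (2026) give an exact selective test under unknown covariance, for the different hypothesis that two estimated clusters share a mean vector and with more observations than features. Kania et al. (2026) find optimal testing rates with fixed black-box predictions.

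Our device of regressing out a variable together with random copies of it is adapted from regression tests of Guan (2024) and Wen et al. (2025). For fixed $p$, our bound reduces to a classical efficient information (van der Vaart, 1998). For growing $p$, the error of *learning* mixture labels has been studied by Lelarge and Miolane (2019) for known covariance and by Davis et al. (2021) for unknown covariance. To our knowledge, the optimal power of the associated *testing* problem has not been determined. Our proof uses the pinning argument of Montanari (2008) and ideas from the cavity method (Talagrand, 2011).

## 2. An exact test and its power

### 2.1 The decoy test

Bold symbols stack the $N$ cells, and $H$ is the centering matrix. Fix $1\le K\le N-2$, and suppose that $K+3$ further control cells are held in reserve.

1. Draw decoys $\mathbf D_1,\dots,\mathbf D_K\sim\mathcal N(0,\mathrm{Id}_N)$. Apply Gram–Schmidt to $H\mathbf Y,H\mathbf D_1,\dots,H\mathbf D_K$ to obtain $b_0,\dots,b_K$. Let $L$ be their span and $P$ the projection onto $L$.
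2. Form $K+1$ orthonormal contrasts $R_0,\dots,R_K\in\mathbb R^p$ of the reserve's $W$ vectors, with coefficients orthogonal to the constant and to the reserve's outcomes. Using an orthonormal basis $b'_0,\dots,b'_K$ of $L$ that depends only on $L$, set
$$\widetilde{\mathbf W}=(\mathrm{Id}-P)\mathbf W+\sum_{k=0}^K b'_kR_k^\top .$$
3. Apply any algorithm to $H\widetilde{\mathbf W}$ to obtain weights $\mathbf w\in\mathbb R^N$.
4. Reject if $t$ exceeds the $1-\alpha$ quantile of the $t_K$ distribution, where
$$t=\frac{b_0^\top\mathbf w}{\big(K^{-1}\sum_{k=1}^K(b_k^\top\mathbf w)^2\big)^{1/2}}.$$
If $P\mathbf w=0$, draw $t$ from $t_K$ instead.

The algorithm never sees which direction in $L$ belongs to the outcome. Whatever bias the regression creates therefore affects the outcome and the decoys alike. Proofs of all results are in Appendix A.

**Proposition 1.** *Under $H_0$, $t\sim t_K$ exactly, for all $n,m,p$, all nuisance parameters and every algorithm. This remains true if $\mathbf W-\mathbf Y\beta^\top$ is an arbitrary random matrix independent of $\mathbf Y$.*

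Normality of $\mathbf Y$ can also be dropped. If its entries are i.i.d., take the decoys to be random permutations of $\mathbf Y$. The rank of $\mathbf w^\top\mathbf Y$ among the $\mathbf w^\top\mathbf D_k$ then gives a valid p-value.

### 2.2 Power for arbitrary learned weights

From now on, $\mu=\sigma h/\sqrt n$ with $h\ge0$, and

$$
n/N\to\rho\in(0,1),\qquad \varphi\in(0,1),\qquad \theta^\top\Omega^{-1}\theta=\lambda\in(0,\infty), \tag{2}
$$

with $\varphi$ and $\lambda$ fixed. The dimension $p=p_n$ is unrestricted. We draw $(\theta,\Omega)$ from an arbitrary prior $\Pi_n$ satisfying (2). The prior may encode sparsity, pathway structure or earlier experiments, and it may be a point mass.

The *learning experiment* $Q$ describes the other genes with the outcome removed:

$$
\mathbf X=\mathbf Z\theta^\top+\mathbf E,\qquad \mathbf u\equiv\mathbf X\Omega^{-1}\theta/\sqrt\lambda=\sqrt\lambda\,\mathbf Z+\mathbf g .
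$$

Here $\mathbf u$ is the unobserved ideal discriminant, and $\mathbf g\sim\mathcal N(0,\mathrm{Id}_N)$ is independent of $\mathbf Z$. The learner observes $\mathcal X=H\mathbf X$. We also consider the *invariant setting*, in which $\mathcal X$ is the column space of $H\mathbf X$. This describes procedures that are unchanged by affine recombination of the other genes. A *rule* is a possibly randomized function of $\mathcal X$.

**Proposition 2.** *Let $\mathbf w$ be a rule such that the empirical covariance matrix of $(w_i,Z_i,g_i)$ converges in $Q$-probability to that of a vector $(w,Z,g)$. Put $w^\circ=w-\sqrt\lambda\operatorname{Cov}(w,g)Z$, and suppose $\operatorname{Var}w^\circ>0$. Then $t$ converges in law to a noncentral $t_K$ variable with noncentrality*

$$
h\,\frac{\operatorname{Cov}(w^\circ,Z)}{\sqrt{\rho\operatorname{Var}w^\circ}}. \tag{3}
$$

The naive two-sample test has noncentrality $h\varphi\sqrt{1-\rho}$. We call the squared ratio of a test's noncentrality to this value its Pitman efficiency. For the decoy test we let $K\to\infty$ after $n\to\infty$, so its limiting power is Gaussian.

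Proposition 2 needs no smoothness, stability or cross-fitting of the algorithm. For weights $w=T\gamma$ and abundant controls ($\rho\to0$), it recovers the efficiency $\mathbb E[\gamma\mid Z=1]^2/\mathbb E[\gamma^2]$ of Deutsch and Katsevich (2025), with expectations taken over targeted cells.

## 3. The optimal efficiency

### 3.1 Corrected weights

For $q\in[0,\lambda]$ and $c=q/\lambda$, define the *scalar channel*

$$
T\sim\mathrm{Ber}(\rho),\quad Z\mid T\sim\mathrm{Ber}(\varphi T),\quad U=\sqrt\lambda Z+g,\quad S=\sqrt c\,U+\sqrt{1-c}\,\xi, \tag{4}
$$

where $g,\xi$ are independent standard normals, independent of $(T,Z)$. Thus $S\mid Z\sim\mathcal N(\sqrt qZ,1)$. The posterior probability and its error in a targeted cell are

$$
\pi_q(s)=\frac{\varphi e^{\sqrt qs-q/2}}{1-\varphi+\varphi e^{\sqrt qs-q/2}},\qquad r(q)=\mathbb E\big[(Z-\pi_q(S))^2\mid T=1\big].
$$

With $\tau=\varphi(1-\rho\varphi)$, define

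$$
v(q)=\frac{r(q)}{1-\rho q\,r(q)},\qquad I(q)=\tau-v(q),\qquad \psi_*^2(q)=\frac{I(q)}{\varphi^2(1-\rho)}. \tag{5}
$$

The function $\psi_*^2$ is strictly increasing, and $\psi_*^2(0)=1$.

A rule $\mathbf s$ is a *score of strength $q$* if the empirical law of $(T_i,Z_i,g_i,s_i)$ converges in $Q$-probability to the law of $(T,Z,g,S)$, weakly and in second moments. For example, suppose a linear discriminant $\hat a$ is cross-fitted over finitely many folds and $\hat a^\top\theta/(\hat a^\top\Omega\hat a)^{1/2}\to\sqrt q$ in probability. Its held-out values, standardized on the controls, form such a score by the law of large numbers.

**Proposition 3.** *Given a score of strength $q$, the decoy test with weights*

$$
w_i=T_i\,\pi_q(s_i)-\rho\sqrt q\,r(q)\,s_i \tag{6}
$$

*has noncentrality $h\sqrt{I(q)}$, and hence efficiency $\psi_*^2(q)$. If $q>0$, then $q$ and $\varphi$ may be replaced by moment estimates computed from the scores.*

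The first term in (6) is the calibrated proxy. The second makes the weights uncorrelated with the noise $g$, and resembles the Onsager correction in message passing (Donoho et al., 2009).

### 3.2 A matching bound for all valid tests

For proxies $\boldsymbol\gamma$, let $\operatorname{err}(\boldsymbol\gamma)=n^{-1}\sum_{i\le n}(\gamma_i-Z_i)^2$. We call $q\in[0,\lambda]$ a *barrier* if, for every $\varepsilon>0$,

$$
\sup_{\text{rules }\boldsymbol\gamma}Q\big(\operatorname{err}(\boldsymbol\gamma)\le r(q)-\varepsilon\big)\to0 .
$$

The barrier is *attained* if some rule has $\operatorname{err}(\boldsymbol\gamma)\to r(q)$ in probability. These notions involve only the learning experiment.

Competing tests $\phi_n(\mathbf Y,\mathbf W)$ may know $\Pi_n$, $\varphi$ and that $\sigma=1$. A sequence of tests is *valid* if its supremal Type-I error over $(\nu_0,\nu,\beta,\theta,\Omega)$ is at most $\alpha+o(1)$. In the invariant setting, $\phi_n$ must depend on $\mathbf W$ only through the column space of $H\mathbf W$. We measure power by

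$$
\operatorname{Pow}_n(\phi_n)=\int\inf_{\nu_0,\nu,\beta}\mathbb E_{\mu=h/\sqrt n}[\phi_n]\;d\Pi_n(\theta,\Omega).
$$

**Theorem 1.** *Assume (2), with arbitrary $p_n$ and $\Pi_n$, in either setting. Let $q$ be a barrier.*

*(a) Every valid sequence of tests satisfies*

$$
\limsup_{n\to\infty}\operatorname{Pow}_n(\phi_n)\le1-\Phi\big(z_{1-\alpha}-h\sqrt{I(q)}\big).
$$

*(b) If the barrier is attained, then a score of strength $q$ can be built from any rule that attains it. The decoy test with weights (6) has exact level $\alpha$, and its power converges to the bound in (a) as $n\to\infty$ and then $K\to\infty$. This power is the same for all $\nu_0,\nu,\beta$.*

In short, if $r(q)$ is the best achievable error of the proxies, then the best achievable efficiency is

$$
\psi_*^2(q)=1+\frac{1}{\varphi^2(1-\rho)}\left(\varphi(1-\varphi)-\frac{r(q)}{1-\rho q\,r(q)}\right).
$$

The dimension and the prior enter only through $q$. If $q=0$, the naive test is optimal. If $q>0$, there is a strict gain, so no minimum accuracy is needed before proxies help. Exactness costs only the $K+3$ reserve cells.

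Were $\beta$ known to be zero, weighting by calibrated proxies would give the same formula with $r(q)$ in place of $v(q)$. The factor $1/(1-\rho q\,r(q))$ is thus the price of unknown correlation, and it disappears as controls become abundant.

The value $q=\lambda$ is always a barrier (see (A.5)). So whenever the discriminant direction can be learned consistently, Proposition 3 gives a test that is optimal even among valid tests that know $\theta$ and $\Omega$.

## 4. Unstructured correlations in proportional dimension

We now evaluate the bound when nothing is known about $(\theta,\Omega)$. In the invariant setting the prior is irrelevant. Suppose $p/N\to\kappa$, and define

$$
\Delta(q)=\frac{\lambda-q}{q}\left(\frac1{1+\lambda\rho v(q)}-\frac1{1+\lambda\rho\tau}\right),\qquad 0<q<\lambda .
$$

For $\kappa\in(0,1)$, let $q_-\le q_+$ be the smallest and largest roots of

$$
\Delta(q)=\kappa/(1-\kappa). \tag{7}
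$$

**Proposition 4.** *Assume (2) and the invariant setting. For $\kappa\in(0,1)$:*

*(a) The value $q_+$ is a barrier.*

*(b) For every $\varepsilon>0$, a bounded number of least squares fits produces a score of strength at least $q_--\varepsilon$, without knowledge of $\lambda$ or $\varphi$.*

*(c) The root of (7) is unique when $\kappa$ is near $0$ or near $1$. It is unique for all $\kappa$ if*

$$
\lambda\left(\frac{1-\varphi}{\varphi(1-\rho)}+\lambda\rho\varphi(1-\varphi)\right)<16(1-\rho)^2. \tag{8}
$$

*The optimal efficiency is $\psi_*^2(\lambda)$ if $\kappa=0$, and it is $1$ if $\kappa\ge1$.*

Condition (8) holds, for instance, if $\varphi\ge1/2$, $\rho\le0.1$ and $\lambda\le9$. When the root is unique, the optimal efficiency is $\psi_*^2$ at that root, and an exact, adaptive, polynomial-time test comes arbitrarily close to it. When there are several roots, we prove only that the optimum lies between $\psi_*^2(q_-)$ and $\psi_*^2(q_+)$.

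## 5. Discussion

Both questions have explicit answers. Proxies learned by any algorithm can be used in an exact test, provided the outcome is regressed out together with decoys. The greatest valid power is determined by the smallest error with which the latent variables can be learned, and the exact test attains it whenever that error has a sharp limit.

The optimality theory concerns Gaussian data and local alternatives. The validity theory is broader, but it still requires the outcome to be independent of $\mathbf W-\mathbf Y\beta^\top$ under the null. This excludes perturbations whose success depends on the baseline level of the tested gene. Efficiency bounds for count data, and the optimal root of (7) when there are several, are not determined here.

## Appendix A. Proofs

We take $\sigma=1$. In the scalar channel (4), the variables $g_1=S-\sqrt qZ$ and $g_2=\sqrt{1-c}\,g-\sqrt c\,\xi$ are independent standard normals, independent of $(T,Z)$, and $g=\sqrt c\,g_1+\sqrt{1-c}\,g_2$. Writing hats for conditional expectations given $(T,S)$,

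$$
\hat Z=T\pi_q(S),\qquad \hat g=\sqrt c\,(S-\sqrt q\hat Z),\qquad \hat U=\sqrt c\,S+(1-c)\sqrt\lambda\,\hat Z. \tag{A.1}
$$

Also $\operatorname{Var}Z=\rho\tau$ and $\mathbb E(Z-\hat Z)^2=\rho r(q)$.

Comparison with the best linear estimator gives $qr(q)<1$. By Guo et al. (2011), $r'(q)=-\mathbb E[\operatorname{Var}(Z\mid T,S)^2\mid T=1]$, so $r^2\le|r'|\le r/4$. Hence $r$ is strictly decreasing and

$$
I'(q)=\frac{|r'|-\rho r^2}{(1-\rho qr)^2}\in\left(0,\ \frac{\varphi(1-\varphi)}{4(1-\rho)^2}\right]. \tag{A.2}
$$

We use two standard facts.

**Random frames.** Let $b_0,\dots,b_K$ be a uniform orthonormal frame in $\mathbf 1^\perp$, independent of $\mathbf V\in\mathbb R^{N\times d}$. If $\mathbf V^\top H\mathbf V/N$ converges in law to a possibly random matrix $C$, then the vectors $\mathbf V^\top b_k$ converge jointly with it to vectors that are i.i.d. $\mathcal N(0,C)$ given $C$. This follows by generating the frame from Gaussian vectors.

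**Le Cam's third lemma** (van der Vaart, 1998, Theorem 6.6). Let $\Lambda_n$ be probability densities with respect to $P_n$, and suppose $(A_n,\Lambda_n)\Rightarrow(A,\Lambda)$ under $P_n$ with $\mathbb E\Lambda=1$. Then under $\Lambda_n\,dP_n$, $A_n$ converges to the law of $A$ tilted by $\Lambda$.

### A.1 Proof of Proposition 1

Put $\mathbf A=\mathbf W-\mathbf Y\beta^\top$. Since $(H-P)\mathbf Y=0$, the matrix $H\widetilde{\mathbf W}$ is a function of $L$, $\mathbf A$ and the reserve. Under $H_0$, $(b_0,\dots,b_K)$ is a uniform frame in $\mathbf 1^\perp$, independent of $\mathbf A$ and the reserve.

Condition on $L$, $\mathbf A$, the reserve and the algorithm's randomness. Then $\mathbf w$ is fixed and the frame is a uniform orthonormal basis of $L$. So $(b_k^\top\mathbf w)_{k=0}^K$ is spherically distributed, which gives $t\sim t_K$.

In the permutation version, $\mathbf Y,\mathbf D_1,\dots,\mathbf D_K$ are exchangeable given $\mathbf A$, and $\mathbf w$ is a symmetric function of them. ∎

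### A.2 Proof of Proposition 2

The $R_k$ are i.i.d. $\mathcal N(0,\Omega)$. Hence $H\widetilde{\mathbf W}=H\mathbf X$, where

$$
\mathbf X=(\mathrm{Id}-P)\mathbf Z\theta^\top+\mathbf E'
$$

and $\mathbf E'$ has i.i.d. $\mathcal N(0,\Omega)$ rows given $\theta,\Omega,\mathbf Z,\mathbf Y$ and the decoys.

Let $\bar P$ be the reference law under which $(\theta,\Omega,\mathbf Z,\mathbf X)\sim Q$, independently of the decoys and of $H\mathbf Y\sim\mathcal N(0,H)$. Put $\mathbf g=\mathbf u-\sqrt\lambda\mathbf Z$, $\zeta_k=b_k^\top\mathbf Z$ and $\chi_k=b_k^\top\mathbf g$. The true law has density

$$
\Lambda_n^h=\exp\Big\{\frac{h\|H\mathbf Y\|}{\sqrt n}\zeta_0-\frac{h^2\|H\mathbf Z\|^2}{2n}-\sum_{k=0}^K\Big(\sqrt\lambda\,\zeta_k\chi_k+\frac\lambda2\zeta_k^2\Big)\Big\} \tag{A.3}
$$

with respect to $\bar P$.

Under $\bar P$, the triples $(b_k^\top\mathbf w,\zeta_k,\chi_k)$ converge to i.i.d. centered Gaussian triples $(G_{w,k},G_{Z,k},G_{g,k})$ with the covariance of $(w,Z,g)$. Jointly, $\Lambda_n^h$ converges to

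$$
\Lambda^h=e^{hG_{Z,0}/\sqrt\rho-h^2\tau/2}\prod_{k=0}^K e^{-\sqrt\lambda\,G_{Z,k}G_{g,k}-\lambda G_{Z,k}^2/2}. \tag{A.4}
$$

This has mean one, because $G_{g,k}$ is standard normal and independent of $G_{Z,k}$. Tilting by $\Lambda^h$ shifts $G_{Z,0}$ by $h\sqrt\rho\,\tau$ and replaces each $G_{g,k}$ by $G_{g,k}-\sqrt\lambda G_{Z,k}$. It leaves the law of $G_{w,k}$ given $(G_{Z,k},G_{g,k})$ unchanged.

The regression coefficient of $w$ on $g$ is $\operatorname{Cov}(w,g)$. So after tilting, the $G_{w,k}$ are independent normals with variance $\operatorname{Var}w^\circ$. Their means are zero for $k\ge1$ and $h\operatorname{Cov}(w^\circ,Z)/\sqrt\rho$ for $k=0$. Le Cam's third lemma gives (3). ∎

### A.3 Proof of Proposition 3

Here $w=\hat Z-\rho\sqrt q\,rS$. Since $\pi_q'=\sqrt q\,\pi_q(1-\pi_q)$, Stein's identity gives $\operatorname{Cov}(\hat Z,g_1)=\rho\sqrt q\,r$. Hence $\operatorname{Cov}(w,g_1)=\operatorname{Cov}(w,g)=0$ and $w^\circ=w$. With $\omega=1-\rho qr$,

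$$
\operatorname{Cov}(w,Z)=\rho\tau-\rho r-\rho qr\cdot\rho\tau=\rho\omega I(q).
$$

Moreover, $\operatorname{Cov}(w,\hat Z)=\operatorname{Cov}(w,Z)$ and $\operatorname{Cov}(w,S)=\sqrt q\operatorname{Cov}(w,Z)$. So $\operatorname{Var}w=\omega\operatorname{Cov}(w,Z)$, and (3) equals $h\sqrt{I(q)}$.

The first two moments of the targeted scores converge to $\sqrt q\varphi$ and $1+q\varphi$. These determine $(q,\varphi)$ continuously when $q>0$. Substituting the estimates changes $\mathbf w$ by $o_P(\sqrt N)$ in norm, so the limiting covariances are unchanged. ∎

### A.4 Proof of Theorem 1

#### A.4.1 Main proof

We state three lemmas here and prove them in Section A.4.2. *Replicas* of a variable given a σ-field are conditionally i.i.d. copies of it, the first being the variable itself.

**Lemma 1.** *Let $x_n$ be random vectors of fixed dimension with replicas $x_n^a$ given $\mathcal F_n$, and let $c_n\in[0,1]$ be $\mathcal F_n$-measurable. Let $(x,\mathcal F_\infty,c)$ be of the same form, with $(c_n,x_n^1,\dots,x_n^d)\Rightarrow(c,x^1,\dots,x^d)$ for every $d$. Suppose the vectors $F_n$ are uniformly integrable and $F_n-f(x_n)\to0$ in probability, with $f$ continuous. Then*

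$$
(c_n,x_n,\mathbb E[F_n\mid\mathcal F_n])\Rightarrow(c,x,\mathbb E[f(x)\mid\mathcal F_\infty]).
$$

The next lemma is the key step. After a negligible amount of side information is revealed, every learning experiment behaves like the scalar channel.

**Lemma 2.** *Let $M_n\to\infty$. There are a function $J$ of $(\mathbf Z,\mathbf u)$ with at most $M_n$ values, and a variable $c_n\in[0,1]$ measurable with respect to $\mathcal F=\sigma(\mathcal X,J)$, such that the following hold under $Q$. Hats on vectors and their coordinates denote conditional expectations given $\mathcal F$.*

*(i) Let $\mathbf V\in\{\mathbf Z,\mathbf u\}$. If $\mathbf x$ is conditionally independent of $\mathbf V$ given $\mathcal F$ and $\|\mathbf x\|^2=O_P(N)$, then $\mathbf x^\top(\mathbf V-\hat{\mathbf V})=o_P(N)$.*

*(ii) For continuous $f$ of at most quadratic growth,*

$$
\frac1N\sum_{i=1}^Nf(T_i,Z_i,u_i,\hat Z_i,\hat u_i)-\mathbb E_{c_n}f(T,Z,U,\hat Z,\hat U)\to0
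$$

*in probability, where $\mathbb E_c$ refers to the scalar channel with parameter $c$.*

**Lemma 3.** *If $q>0$ is an attained barrier, then a score of strength $q$ can be built from any rule that attains it.*

Lemma 2 implies that $\operatorname{err}(\hat{\mathbf Z})=r(\lambda c_n)+o_P(1)$. It also implies that every sequence of rules, clipped to $[0,1]$ without loss, satisfies

$$
\operatorname{err}(\boldsymbol\gamma)\ge r(\lambda c_n)-o_P(1). \tag{A.5}
$$

**Step 1: the barrier survives the side information.** Choose $\varepsilon_n\to0$ so slowly that

$$
\delta_n=\sup_{\boldsymbol\gamma}Q\big(\operatorname{err}(\boldsymbol\gamma)\le r(q)-\varepsilon_n\big)\to0 .
$$

Apply Lemma 2 with $M_n\delta_n\to0$. The vector $\hat{\mathbf Z}$ is the output of one of at most $M_n$ rules, indexed by the value of $J$. A union bound gives $\operatorname{err}(\hat{\mathbf Z})\ge r(q)-o_P(1)$. Since $r$ is continuous and strictly decreasing,

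$$
\lambda c_n\le q+o_P(1). \tag{A.6}
$$

**Step 2: removing $\nu_0,\nu,\beta$.** Fix $n$, and draw $\nu\sim\mathcal N(0,a_1\mathrm{Id})$, $\nu_0\sim\mathcal N(0,a_2)$ and $\beta\sim\mathcal N(0,a_3\Omega)$. Taking $a_1$ and then $a_2$ large makes the means of $\mathbf W$ and $\mathbf Y$ arbitrarily close in total variation to independent noise whose law is free of $\mu$.

Put $b_0=H\mathbf Y/\|H\mathbf Y\|$, $P=b_0b_0^\top$ and $\varsigma=(1+a_3\|H\mathbf Y\|^2)^{-1/2}$, and let

$$
\mathbf X=(\mathrm{Id}-P)(\mathbf Z\theta^\top+\mathbf E)+\varsigma P\mathbf W.
$$

Then $H\mathbf W=(\mathrm{Id}+(\varsigma^{-1}-1)P)H\mathbf X$. So in either setting, the test is a function of $(H\mathbf Y,\mathcal X)$ and the two means.

Given $(\theta,\Omega,\mathbf Z,\mathbf Y)$, the matrix $\mathbf X$ has independent Gaussian rows with covariance $\Omega$, and its mean is $(\mathrm{Id}-(1-\varsigma)P)\mathbf Z\theta^\top$. As $a_3\to\infty$, the joint law converges in total variation to the law with density (A.3) for $K=0$.

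Making all these errors at most $1/n$, we obtain tests $\phi_n'$ that are measurable with respect to $\mathcal G=\sigma(\mathcal F,H\mathbf Y)$. With $\bar{\mathbb E}$ denoting expectation under $\bar P$, they satisfy

$$
\bar{\mathbb E}[\phi_n'\Lambda_n^0]\le\alpha+o(1),\qquad \operatorname{Pow}_n(\phi_n)\le\bar{\mathbb E}[\phi_n'\Lambda_n^h]+o(1).
$$

Put $L_n^h=\bar{\mathbb E}[\Lambda_n^h\mid\mathcal G]$. Then, for every $k\ge0$,

$$
\operatorname{Pow}_n(\phi_n)\le k\alpha+\bar{\mathbb E}(L_n^h-kL_n^0)_++o(1). \tag{A.7}
$$

**Step 3: the limit experiment.** It suffices to work along a subsequence on which $c_n\Rightarrow c$. Write $q'=\lambda c$, so that $q'\le q$ almost surely by (A.6).

Under $\bar P$, the direction $b_0$ is uniform and independent of the learning experiment. Take replicas $(\mathbf Z^a,\mathbf g^a)$ given $\mathcal F$, which are also replicas given $\mathcal G$. Within one replica, the empirical covariance converges to that of $(Z,g)$. By Lemma 2, the empirical cross-covariance between two distinct replicas is, up to $o_P(1)$, the covariance of $(\hat Z,\hat g)$ in the channel with parameter $c_n$.

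Given $c$, let $(G_Z,G_g,G_{\hat Z},G_S)$ be centered Gaussian with the covariance of $(Z,g,\hat Z,S)$. Put $\mathcal G_\infty=\sigma(c,G_{\hat Z},G_S)$. The residuals $Z-\hat Z$ and $g-\hat g$ are uncorrelated with $(\hat Z,S)$, and $\hat g$ is linear in $(\hat Z,S)$ by (A.1). So by the random frame fact, the pairs $(b_0^\top\mathbf Z^a,b_0^\top\mathbf g^a)$ converge to replicas of $(G_Z,G_g)$ given $\mathcal G_\infty$.

The nonnegative variables $\Lambda_n^h$ have mean one and converge in law to (A.4) with $K=0$, which also has mean one. They are therefore uniformly integrable. Lemma 1 gives

$$
(L_n^0,L_n^h)\Rightarrow(L^0,L^h),\qquad L^h=\mathbb E[\Lambda^h\mid\mathcal G_\infty].
$$

By uniform integrability, the expectation in (A.7) converges to $\mathbb E(L^h-kL^0)_+$.

**Step 4: its information.** Condition on $c$, and let $\mathbb P_0$ be the law tilted by $\Lambda^0$. This law is centered Gaussian, and under it $G_Z$ still has variance $\rho\tau$.

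Write $G_g=\sqrt c\,(G_S-\sqrt{q'}G_Z)+\sqrt{1-c}\,G'$, where before tilting $G'$ is standard normal and independent of $(G_Z,G_{\hat Z},G_S)$. Integrating $\Lambda^0$ over $G'$ gives

$$
\exp\big(-\sqrt{q'}\,G_ZG_S+q'G_Z^2/2\big).
$$

Before tilting, the variance of $G_Z$ given $\mathcal G_\infty$ is $\rho r(q')$. Under $\mathbb P_0$ it is therefore

$$
\Big(\frac1{\rho r(q')}-q'\Big)^{-1}=\rho v(q').
$$

Consequently $\widetilde G=\mathbb E_0[G_Z\mid\mathcal G_\infty]$ is $\mathcal N(0,\rho I(q'))$ under $\mathbb P_0$, and

$$
\frac{L^h}{L^0}=\mathbb E_0\big[e^{hG_Z/\sqrt\rho-h^2\tau/2}\mid\mathcal G_\infty\big]=e^{h\widetilde G/\sqrt\rho-h^2I(q')/2}.
$$

This is the likelihood ratio of a unit normal shifted by $h\sqrt{I(q')}$. By (A.2), the shift is at most $\delta=h\sqrt{I(q)}$.

For standard normal $\xi$, the quantity $\mathbb E(e^{s\xi-s^2/2}-k)_+$ is nondecreasing in $s\ge0$ by Jensen's inequality. Taking $k=\exp(\delta z_{1-\alpha}-\delta^2/2)$ in (A.7) gives the bound $1-\Phi(z_{1-\alpha}-\delta)$. This proves (a).

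For (b), independent Gaussian noise is a score of strength $0$, and Lemma 3 supplies a score when $q>0$. Now apply Propositions 1 and 3. The law of $t$ does not involve $\nu_0,\nu,\beta$, by Section A.2. ∎

#### A.4.2 Proofs of supporting lemmas

**Proof of Lemma 1.** By uniform integrability and truncation, we may assume that $F_n=f(x_n)$ with $f$ bounded. Then $\mathbb E[f(x_n)\mid\mathcal F_n]$ is within $O(d^{-1/2})$ in $L^2$ of $d^{-1}\sum_{a\le d}f(x_n^a)$, uniformly in $n$. The same holds in the limit. Let $n\to\infty$ and then $d\to\infty$. ∎

**Proof of Lemma 2(i).** Let the integers $A_n\to\infty$ slowly. Write $[x]$ for $x$ rounded toward zero onto the grid $A_n^{-1}\mathbb Z\cap[-A_n,A_n]$. Let $\eta_j$ record $(Z,[u])$ for the $j$th targeted cell and the $j$th control. It takes at most $B_n=2(2A_n^2+1)^2$ values. Choose $A_n$ so that $A_n=o(n)$ and $B_n^{A_n}\le M_n$.

The chain rule for mutual information gives

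$$
\sum_{k=0}^{A_n-1}\operatorname{MI}(\eta_{k+1};\eta_{A_n+1}\mid\mathcal X,\eta_1,\dots,\eta_k)\le\log B_n .
$$

So for some $k<A_n$, the summand is at most $(\log B_n)/A_n$, which tends to zero. Set $J=(\eta_1,\dots,\eta_k)$, and call these $2k$ cells *pinned*.

The unpinned cells of each type are exchangeable. By Pinsker's inequality, the conditional law of the rounded variables of any two distinct unpinned cells is therefore $o(1)$ in expected total variation from the product of its marginals. All moments of $u_i$ are bounded, and $\mathbb E(u_i-[u_i])^2\to0$. Hence $\operatorname{Cov}(V_i,V_j\mid\mathcal F)\to0$ in $L^1$, and then in $L^2$, uniformly over such pairs.

Thus $C=\operatorname{Cov}(\mathbf V\mid\mathcal F)$ satisfies $\mathbb E\|C\|_F^2=o(N^2)$. Given $(\mathcal F,\mathbf x)$, the variable $\mathbf x^\top(\mathbf V-\hat{\mathbf V})$ has mean zero and variance at most $\|\mathbf x\|^2\|C\|_F=o_P(N^2)$. ∎

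**Proof of Lemma 2(ii).** Define $c_n=\min\{1,m^{-1}\sum_{l>n}\hat u_l^2\}$. By (i) and the Cauchy–Schwarz inequality, two replicas satisfy

$$
m^{-1}\sum_{l>n}u_l^1u_l^2=c_n+o_P(1). \tag{A.8}
$$

*Removing the signal from two cells.* Fix distinct unpinned cells $i,j$ of either type. Let $Q'$ be the law under which rows $i$ and $j$ of $\mathbf X$ are pure noise, while $Z_i,Z_j$ keep their prior laws. We keep the definition $\mathbf u=\mathbf X\Omega^{-1}\theta/\sqrt\lambda$, and keep $J$ and $c_n$ as the same functions. Then

$$
\frac{dQ}{dQ'}=\ell=\prod_{l\in\{i,j\}}\exp\big(\sqrt\lambda Z_lu_l-\lambda Z_l/2\big).
$$

The law of $\ell$ under $Q'$ does not depend on $n$, so $Q$ and $Q'$ are mutually contiguous.

Consider the joint law of $(\mathcal X,J)$ and two replicas. Its version under $Q$ has density $\ell^1\ell^2/\mathbb E'[\ell\mid\mathcal F]$ with respect to its version under $Q'$. The reciprocal of this density is tight under the $Q'$ version. Therefore (A.8) also holds for replicas drawn under $Q'$.

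*Rotation.* Let $\mathcal I$ consist of $i$, $j$ and the unpinned controls. Under $Q'$, these rows are i.i.d. $\mathcal N(0,\Omega)$. Rotating them by an orthogonal matrix that fixes the constant vector preserves $Q'$, $J$ and the σ-field $\mathcal F$. So the joint law of any $d$ replicas of $\mathbf u_{\mathcal I}$ is invariant under a common rotation of this kind.

These replicas have empirical means tending to $0$ and variances tending to $1$. Their cross-covariances, which are rotation invariant, equal $c_n+o_P(1)$. Pass to a subsequence on which $c_n\Rightarrow c$ under $Q'$. Applying a uniform rotation and the random frame fact yields

$$
\big(c_n,(u_i^a,u_j^a)_{a\le d}\big)\Rightarrow\Big(c,\big(\sqrt c\,S_i+\sqrt{1-c}\,\xi_i^a,\ \sqrt c\,S_j+\sqrt{1-c}\,\xi_j^a\big)_{a\le d}\Big), \tag{A.9}
$$

where the $S_l$ and $\xi_l^a$ are independent standard normals, independent of $c$. Under $Q'$, the pair $(Z_i,Z_j)$ is independent of $(\mathcal F,\mathbf u)$.

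*Restoring the signal.* Apply Lemma 1 under $Q'$ with $x_n=(Z_i,u_i,Z_j,u_j)$, $F_n=(\ell,\ell x_n,x_n)$ and limiting σ-field $\sigma(c,S_i,S_j)$. The law of $F_n$ is fixed, so it is uniformly integrable. Bayes' formula gives

$$
\mathbb E_Q[x_n\mid\mathcal F]=\mathbb E'[\ell x_n\mid\mathcal F]\,/\,\mathbb E'[\ell\mid\mathcal F].
$$

Thus $c_n$, $x_n$ and this conditional mean converge jointly under $Q'$. By Le Cam's third lemma, they converge under $Q$ to the limit tilted by $\ell$.

Let $U_l$ denote the limit of $u_l$. Before tilting, $S_l\mid U_l\sim\mathcal N(\sqrt c\,U_l,1-c)$. The tilt shifts $U_l$ by $\sqrt\lambda Z_l$, and it preserves this conditional law and the law of $(c,Z_i,Z_j)$. So under $Q$, the vectors $(Z_l,u_l,\hat Z_l,\hat u_l)$ for $l=i,j$ converge to copies of the scalar channel with $T=T_l$, and these copies are independent given $c$.

*Averaging.* Let $f$ be bounded and continuous. Write $f_l$ for its value at cell $l$, and put $\bar f_l(c)=\mathbb E_c[f\mid T=T_l]$, which is continuous in $c$. We have shown that

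$$
\mathbb E\big[(f_i-\bar f_i(c_n))(f_j-\bar f_j(c_n))\big]\to0 .
$$

By exchangeability there are only three types of unpinned pairs. Summing over pairs proves (ii) in $L^2$ for bounded $f$. Bounded fourth moments extend the conclusion to quadratic growth. ∎

**Proof of Lemma 3.** Let $\boldsymbol\gamma$ attain the barrier. Clip it to $[0,1]$, and randomly relabel the targeted cells before applying it. Then $\mathbb E(\gamma_i-Z_i)^2$ is the same for all $i\le n$ and is at most $r(q)+o(1)$.

Use the σ-field $\mathcal F$ from Step 1. For an unpinned targeted cell $i$,

$$
0\le\mathbb E(\gamma_i-\hat Z_i)^2=\mathbb E(\gamma_i-Z_i)^2-\mathbb E(\hat Z_i-Z_i)^2\le r(q)-\mathbb E\,r(\lambda c_n)+o(1).
$$

Together with (A.6), this forces $c_n\to c=q/\lambda$ in probability and $\gamma_i-\hat Z_i\to0$ in $L^2$.

For targeted cells, set $s_i=\pi_q^{-1}(\gamma_i)$. For a control $j$, swap rows $n$ and $j$, rerun the rule, and set

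$$
s_j=\pi_q^{-1}\big(\gamma_n(\mathbf X^{n\leftrightarrow j})\big).
$$

Let $j$ be any unpinned control. Consider $Q'$ for the pair $(n,j)$, and put $u_l'=\mathbb E'[u_l\mid\mathcal F]$. In the preceding proof, $u_l'$ converges to $\sqrt c\,S_l$ jointly with the other conditional means. Hence, in probability under both laws,

$$
\hat Z_n-\pi_q(u_n'/\sqrt c)\to0,\qquad \hat u_j-u_j'\to0 .
$$

It follows that $\pi_q^{-1}(\gamma_n(\mathbf X))-u_n'/\sqrt c\to0$. The swap preserves $Q'$ and $J$, and it interchanges $u_n'$ and $u_j'$. Therefore $s_j-\hat u_j/\sqrt c\to0$ under $Q'$, and by contiguity under $Q$. This holds along every sequence of choices of $j$, so it holds uniformly in $j$.

In the scalar channel, $S=\pi_q^{-1}(\hat Z)$ if $T=1$ and $S=\hat U/\sqrt c$ if $T=0$. Lemma 2(ii) now gives weak convergence of the empirical law of $(T_i,Z_i,g_i,s_i)$. Clipping the scores at a sufficiently slowly growing level adds convergence of second moments. ∎

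### A.5 Proof of Proposition 4

By invariance, take $\mathbf X=[\mathbf u,\mathbf B]$, where $\mathbf B$ has $p-1$ independent standard Gaussian columns. Write $\mathcal V$ for the column space of $H\mathbf X$ and $P_{\mathcal V}$ for its projection. Define

$$
\Gamma=\operatorname{Var}U=1+\lambda\rho\tau,\qquad D(c)=1+(1-c)\lambda\rho\,r(\lambda c),\qquad \mathcal E(c)=(1-c)D(c).
$$

By (A.1), $U-\hat U=(1-c)\sqrt\lambda(Z-\hat Z)+\sqrt{1-c}\,g_2$. Therefore

$$
\mathbb E(U-\hat U)^2=\mathcal E,\qquad \operatorname{Cov}(\hat U,U)=\Gamma-\mathcal E,\qquad \sqrt\lambda\operatorname{Cov}(\hat U,Z)=\Gamma-D.
$$

Consider the equation

$$
(1-\kappa)(\Gamma-\mathcal E(c))=\Gamma c\,D(c). \tag{A.10}
$$

Neither $c=0$ nor $c=1$ solves it. For $q=\lambda c\in(0,\lambda)$, we have $D/(1-\rho qr)=1+\lambda\rho v$ and

$$
\Gamma-\mathcal E-\Gamma cD=(1-c)\{\Gamma(1-\rho qr)-D\}.
$$

Dividing by $\Gamma cD$ shows that (A.10) is equivalent to (7).

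**(a)** Apply Lemma 2 with $M_n\le\sqrt N$, and put $\mathbf x=H\mathbf u$. Given $\mathbf Z$, the law of $(\mathbf x,\mathcal V)$ is a rotation-invariant law tilted by $\exp(\sqrt\lambda\,\mathbf Z^\top\mathbf x)$. Hence we can write

$$
\mathbf x=a_nP_{\mathcal V}\mathbf Z+\mathbf x^\perp,\qquad a_n=\mathbf Z^\top\mathbf x/\|P_{\mathcal V}\mathbf Z\|^2,
$$

where, given $(\mathbf Z,\mathcal V)$, the direction of $\mathbf x^\perp$ is uniform in the orthogonal complement of $P_{\mathcal V}\mathbf Z$ within $\mathcal V$.

The space $\mathcal V$ is spanned by $\mathbf x$ and a uniform $(p-1)$-dimensional subspace orthogonal to $\mathbf 1$ and $\mathbf x$. This gives

$$
\frac{\|P_{\mathcal V}\mathbf Z\|^2}{N}\to\frac{\rho\tau(\Gamma-1+\kappa)}{\Gamma},\qquad a_n\to\frac{\sqrt\lambda\,\Gamma}{\Gamma-1+\kappa}.
$$

The vector $H\hat{\mathbf u}$ lies in $\mathcal V$ and is one of at most $M_n$ functions of $\mathcal V$. So its squared cosine with $\mathbf x^\perp$ has expectation at most $M_n/(p-1)\to0$. It follows that

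$$
\hat{\mathbf u}^\top H\mathbf u=a_n\,\hat{\mathbf u}^\top H\mathbf Z+o_P(N).
$$

By Lemma 2(ii), this says that $(\Gamma-\mathcal E)(\Gamma-1+\kappa)=\Gamma(\Gamma-D)+o_P(1)$ at $c=c_n$. That is (A.10) up to $o_P(1)$. By continuity and compactness, $\lambda c_n\le q_++o_P(1)$. Now (A.5) shows that $q_+$ is a barrier.

**(b)** Split the cells into $F$ folds, stratified by type, and put $\kappa'=\kappa F/(F-1)$, which is below one for large $F$. Suppose that on each training set, of size $N'$, an invariant rule produces a standardized vector $\mathbf f$ whose empirical correlation with $\mathbf u$ tends to $\varrho>0$.

Regress $\mathbf f$ on the training rows of $\mathbf X$, with an intercept. Give each held-out cell its predicted value plus independent Gaussian noise whose variance is the residual mean square. This is again an invariant rule.

To analyze it, work on the training set, and let $\mathbf B_\perp$ be $\mathbf B$ projected off $(\mathbf 1,\mathbf u)$. Its Wishart Gram matrix is independent of its polar factor and of $\mathbf u$, and hence of $\mathbf f$. The coefficient vector $a$ on $\mathbf B$ therefore satisfies

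$$
\|a\|^2=\|P_{\mathbf B_\perp}\mathbf f\|^2/\chi^2_{N'-p}
$$

for a chi-squared variable with $N'-p$ degrees of freedom. So $\|a\|^2$ plus the residual mean square converges to $(1-\varrho^2)/(1-\kappa')$. The projection of $\mathbf B$ onto $(\mathbf 1,\mathbf u)$ is independent of $(a,\mathbf f)$, so the coefficient on $\mathbf u$ converges to $\varrho/\sqrt\Gamma$.

Held-out cells are independent given the training set. After standardizing on the controls in each fold, we obtain a score of strength $\lambda c'$, where

$$
\frac{c'}{1-c'}=\frac{(1-\kappa')\varrho^2}{\Gamma(1-\varrho^2)}.
$$

From a score of strength $\lambda c$ on the training set, take $\mathbf f$ to be the standardized version of $\hat U$ in (A.1). For $c=0$, this is the standardized vector $\mathbf T$. Then $\varrho^2=1-\mathcal E(c)/\Gamma$, so

$$
\frac{c'}{1-c'}=(1-\kappa')\Big(\frac1{\mathcal E(c)}-\frac1\Gamma\Big).
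$$

With $\kappa'=\kappa$, the map $c\mapsto c'$ is continuous and increasing, and its fixed points are the solutions of (A.10). Its iterates from $0$ therefore increase to $q_-/\lambda$. Choose a large fixed depth of recursion, and then a large fixed $F$. By continuity, the resulting strength is at least $q_--\varepsilon$.

It remains to remove the dependence on $\lambda$ and $\varphi$. In the first round, before standardization, the targeted and control predictions differ asymptotically in mean by $d=\lambda\varphi^2\sqrt{\rho(1-\rho)}/\Gamma$. They differ in variance by $d^2(1-\varphi)/\varphi$. These two limits determine $(\varphi,\lambda)$ continuously. Estimating the parameters in this way within each training set leaves all limiting correlations unchanged.

**(c)** The function $\Delta$ is positive and continuous, and it tends to $\infty$ at $0$ and to $0$ at $\lambda$. Moreover,

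$$
(\log\Delta)'=-\frac{\lambda}{q(\lambda-q)}+I'\Big(\frac1I+\frac{\lambda\rho}{1+\lambda\rho v}\Big).
$$

The second term is bounded, by (A.2) and $I\ge\varphi^2(1-\rho)$. So $\Delta$ is strictly decreasing near both endpoints, which gives uniqueness for $\kappa$ near $0$ or $1$. The first term is at most $-4/\lambda$, and the same bounds make the sum negative everywhere under (8).

Finally, a learner can simulate a larger dimension by appending noise columns. If $\kappa=0$, scores of strength arbitrarily close to $q_-(\kappa')$ are therefore available for every $\kappa'\in(0,1)$, and $q_-(\kappa')\to\lambda$ as $\kappa'\to0$. If $\kappa\ge1$, every $q_+(\kappa')$ with $\kappa'<1$ is a barrier, and $q_+(\kappa')\to0$ as $\kappa'\to1$. Theorem 1(a) and Proposition 3 give the last two claims. ∎
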